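\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\FPNP}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\problem}[4]{%
\begin{list}{}{\setlength{\leftmargin}{5.5em}\setlength{\labelwidth}{5em}}
\item[\bf Problem:] {\sc #1}
\item[\bf Instance:] #2
\item[\bf #3:] #4
\end{list}}

\begin{document}
\title{On the Exact Complexity of Entropy Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of Shannon entropy over the joint distributions with two given marginals. The problem is known to be strongly NP-hard, and it has been asked for which class it is complete. We show that, for marginals given as counts written in unary, it is complete for $\FPNP$, the class of functions computable in polynomial time with an NP oracle. This holds both for finding an optimal distribution and for computing the optimal value exactly, even if one marginal is uniform. Hence, unless $\mathrm{P}=\NP$, the minimum entropy is strictly harder to compute than the clique number, the chromatic number, or the minimum collision entropy, although the input contains no large numbers. Finding an optimal distribution is also shown to be $\FPNP$-complete for marginals written in binary when one alphabet has a fixed size. Finally, the unrestricted decision version is shown to belong to NP if and only if the comparison of products of powers does.
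\end{abstract}

\section{Introduction}
Among the joint distributions with two prescribed marginals, one of least entropy is called a \emph{minimum entropy coupling}. It also minimizes both conditional entropies and maximizes the mutual information. Kova\v cevi\'c, Stanojevi\'c and \v Senk proved that deciding whether its entropy equals that of one marginal is NP-complete \cite[Thm.~1]{kss12}, and later observed that this holds in the strong sense \cite{kss15}. They left two questions open in \cite{kss12}. The first asks for a natural class for which finding the coupling is complete. The second asks whether the decision version with an arbitrary threshold belongs to NP. This paper addresses both.

Later work, motivated in part by causal inference \cite{kocaoglu}, has concentrated on approximation. Constant additive errors were achieved in, e.g., \cite{cgv,ckqgk}. Compton \cite{compton} gave an approximation scheme for a fixed number of marginals. Wang \cite{wang} gave an efficient scheme for any number of marginals, together with lower bounds on its running time under the exponential time hypothesis. For the exact problem, strong NP-hardness is, to our knowledge, the best classification so far.

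Krentel \cite{krentel} showed that NP-hard optimization problems can be told apart by the number of queries to an NP oracle needed to solve them. The clique number and the chromatic number need only logarithmically many. The length of a shortest tour needs polynomially many, and computing it is complete for $\FPNP$. The difference comes from the large weights in the input: when these are written in unary, logarithmically many queries suffice for the tour length too. One might expect entropy to behave in the same way. Our main result (Theorem~\ref{main}) shows that it does not. Entropy minimization is $\FPNP$-complete even when the common denominator of all probabilities is written in unary.

The reason is that short signed sums of the numbers $a\log a$, for small integers $a$, take nonzero values on many exponentially small scales. Such sums can replace large weights. Our proof that suitable sums exist is a counting argument and gives no efficient way of finding them. We therefore make their choice a part of the optimization problem, in such a way that every permitted choice leads to the same answer. Small primes were used earlier by Wojtczak \cite{wojtczak} to obtain exponential precision from unary input. There they are denominators, and the common denominator is exponentially large; here it is polynomial. Our packing construction is adapted from Garey and Johnson \cite{garey}.

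For marginals written in binary, the upper bound depends on number theory, as anticipated in \cite{kss12}. In Section~\ref{bounded} we prove $\FPNP$-completeness when one alphabet has a fixed size. When both alphabets are unbounded, hardness still holds, but we obtain membership in $\FPNP$ only under the Lang--Waldschmidt conjecture. In Section~\ref{decision} we show that the second question of \cite{kss12} is equivalent to an open question about a problem studied by Etessami, Stewart and Yannakakis \cite{esy}.

\section{Basic definitions}
We fix the notation here and state the standard facts on which the proofs rely.

\subsection{Couplings as integer matrices}
Entropies are measured in bits, and $\log$ has base $2$. Put $\varphi(a)=a\ln a$, with $\varphi(0)=0$ and $0^0=1$. Rational marginals will be written as $P=r/D$ and $Q=c/D$, where $r=(r_1,\ldots,r_n)$ and $c=(c_1,\ldots,c_m)$ are vectors of positive integers with common sum $D$. The couplings of $P$ and $Q$ are the matrices $A/D$, where $A=(a_{i,j})$ is nonnegative with row sums $r$ and column sums $c$. These matrices $A$ form a transportation polytope. With $\Phi(A)=\sum_{i,j}\varphi(a_{i,j})$ we have
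\begin{align}
H(X,Y)\ln 2&=\ln D-\Phi(A)/D,\label{joint}\\
H(Y|X)\ln 2&=\Big(\sum_i\varphi(r_i)-\Phi(A)\Big)\Big/D.\label{cond}
\end{align}
We call $A$ \emph{optimal} if it maximizes $\Phi$, that is, if $A/D$ is a minimum entropy coupling.

Since $\Phi$ is strictly convex, every optimal matrix is a vertex of the polytope. Every vertex is an integer matrix with at most $n+m-1$ nonzero entries \cite{brualdi}. Consequently
\begin{equation}
W(r,c)=\max_A\prod_{i,j}a_{i,j}^{a_{i,j}}
\end{equation}
is an integer between $1$ and $D^D$. It describes the minimum entropy exactly, the latter being $\log D-(\log W)/D$.

\subsection{Complexity classes}
The classes $\PNP$ and $\FPNP$ consist of the languages and the functions computable in polynomial time with an NP oracle. A problem with several correct answers is said to be in $\FPNP$ if an algorithm of this kind always returns one of them.

Hardness for $\PNP$ refers to many-one reductions. Hardness for $\FPNP$ refers to \emph{metric reductions} \cite{krentel}. Such a reduction maps its input to a single instance of the target problem, and recovers the desired output from the input and any correct answer to that instance. Both steps take polynomial time. Krentel proved that if every function in $\FPNP$ can be computed in polynomial time with logarithmically many queries, then $\mathrm{P}=\NP$.

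\section{Entropy with marginals in unary}
In this section the counts $r_i$ and $c_j$ are written in unary, so that polynomial time means time polynomial in $D$. This is the natural size of the input when the marginals are the empirical distributions of two samples of length $D$.

\subsection{The computational problems}
We consider a search problem, an evaluation problem, and a decision problem.
\problem{Minimum entropy coupling}{Count vectors $r$ and $c$ with equal sums.}{Task}{Find an optimal matrix.}
\problem{Minimum entropy value}{Count vectors $r$ and $c$ with equal sums.}{Task}{Compute $W(r,c)$.}
\problem{Shared column}{Count vectors $r$ and $c$ with equal sums, and two row indices.}{Question}{In some optimal matrix, is there a column in which both rows are nonzero?}
The first two will be shown to be $\FPNP$-complete, and the third $\PNP$-complete.

\subsection{From matchings to couplings}
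We begin with marginals for which an optimal matrix splits only one row. Let $d_1,\ldots,d_n$ and $B$ be positive integers, and let $e_1,\ldots,e_n$ be nonnegative integers with sum $G\geq1$. Write $d(J)$ and $e(J)$ for the sums over $i\in J$. A \emph{packing} is a partition $J_1,\ldots,J_m$ of $\{1,\ldots,n\}$ with $d(J_j)=B$ for all $j$. Put $K=4G^3$, add a row with index $0$, and define
\begin{equation}\label{marg}
r_0=G,\qquad r_i=Kd_i-e_i,\qquad c_j=KB
\end{equation}
for $1\leq i\leq n$ and $1\leq j\leq m$. The \emph{matrix of a packing} has $a_{0,j}=e(J_j)$, has $a_{i,j}=r_i$ for $i\in J_j$, and is zero elsewhere. Its row and column sums are \eqref{marg}, and its value of $\Phi$ is
\begin{equation}\label{packvalue}
\sum_{i\geq1}\varphi(r_i)+\sum_j\varphi\big(e(J_j)\big).
\end{equation}

\begin{lemma}\label{rigid}
If a packing exists, then the optimal matrices for \eqref{marg} are exactly the matrices of the packings that maximize $\sum_j\varphi(e(J_j))$.
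\end{lemma}
\begin{proof}
By \eqref{packvalue}, it is enough to show that every optimal matrix $A$ is the matrix of a packing. Recall that $A$ has integer entries. Mark one largest entry in each row $i\geq1$, and let $s$ be the sum of the unmarked entries of these rows. Put
\begin{equation*}
L=\sum_{i\geq1}\Big(\varphi(r_i)-\sum_j\varphi(a_{i,j})\Big)
 =\sum_{i\geq1}\sum_j a_{i,j}\ln\frac{r_i}{a_{i,j}}.
\end{equation*}
All terms of the last sum are nonnegative. An unmarked entry of row $i$ is at most $r_i/2$ and at most $s$, and $r_i\geq K-G\geq3G^3$. Therefore
\begin{equation}\label{loss}
L\geq s\ln2,\qquad L\geq s\ln(3G^3/s),
\end{equation}
the second bound being for $s>0$.

Row $0$ contributes at most $G\ln G$ to $\Phi(A)$, while \eqref{packvalue} is at least $\sum_{i\geq1}\varphi(r_i)$. Optimality gives $L\leq G\ln G$, and so $s\leq G\log G\leq G^2$.

Let $J_j$ be the set of rows marked in column $j$. If all unmarked mass of the rows $i\geq1$ is moved to the marked entries, the sum of column $j$ changes by
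\begin{equation*}
\eta_j=\sum_{i\in J_j}r_i-\sum_{i\geq1}a_{i,j}
 =K\big(d(J_j)-B\big)-e(J_j)+a_{0,j}.
\end{equation*}
As only mass $s$ is moved, $|\eta_j|\leq s$ and $\sum_j\max\{\eta_j,0\}\leq s$. Both $e(J_j)$ and $a_{0,j}$ lie in $[0,G]$, so
\begin{equation*}
K\,|d(J_j)-B|\leq s+G\leq G^2+G<K.
\end{equation*}
Thus $J_1,\ldots,J_m$ is a packing, and $a_{0,j}=e(J_j)+\eta_j$.

Let $A'$ be the matrix of this packing. On $\{0,1,\ldots,G\}$ the function $\varphi$ is nondecreasing, with increments at most $1+\ln G$. Hence
\begin{equation*}
\Phi(A')-\Phi(A)\geq L-s(1+\ln G).
\end{equation*}
If $s>0$, then \eqref{loss} and $s\leq G^2$ give $L\geq s\ln(3G)$, and the right-hand side is positive. This contradicts optimality. So $s=0$ and $A=A'$.
\end{proof}

Our packings will come from the following problem.
\problem{3-Dimensional matching}{Three classes of $\nu$ elements, each numbered $1,\ldots,\nu$, and a set of triples having one element in each class.}{Question}{Is there a perfect matching, i.e., a set of triples covering every element exactly once?}
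We need the following property of its standard NP-completeness proof \cite[Thm.~3.2]{garey}, applied after the usual conversion of a circuit to a 3-CNF formula.
\begin{itemize}
\item[(M)] From a Boolean circuit one can construct in polynomial time an instance with distinct triples $t(\xi)$, one for each input bit $\xi$, such that the following holds. An assignment satisfies the circuit if and only if some perfect matching contains $t(\xi)$ for precisely those $\xi$ that are set to $1$.
\end{itemize}
Here $t(\xi)$ is any triple from the ``true'' half of the truth-setting component of $\xi$.

For an integer $g\geq0$ define
\begin{equation}
\rho(g)=(g+1)^{g+1}/g^g,
\end{equation}
and note that $\rho(0)=1$. The next lemma attaches such weights to the triples. Its encoding is a variant of the reduction to \textsc{4-Partition} in \cite{garey}.

\begin{lemma}\label{match}
Suppose we are given an instance with $m$ triples that has a perfect matching, and an integer $g_t\geq0$ for each triple $t$. Put $\rho(M)=\prod_{t\in M}\rho(g_t)$. In time polynomial in $m$ and $\max_t g_t$ one can construct unary count vectors $r,c$, with all $c_j$ equal, and a positive integer $W_0$ such that:
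\begin{enumerate}
\item $W(r,c)=W_0\max_M\rho(M)$, the maximum being over perfect matchings;
\item every optimal matrix determines a maximizing $M$, and a triple $t$ belongs to $M$ if and only if two rows, specified in advance by $t$, share a column.
\end{enumerate}
\end{lemma}
\begin{proof}
Create one item for each triple. For each element, create as many items as there are triples containing it. One of them has \emph{status} $\sigma=1$ and the others have $\sigma=0$. There are $4m$ items in all. Their sizes $d_i$, and the number $B$, have the following nine digits in base $\beta=4m\nu+1$:
\begin{equation*}
\begin{array}{ll}
(u_1,u_2,u_3): & (1,0,0,0,\nu{-}u_1,\nu{-}u_2,\nu{-}u_3,0,0)\\
u\text{ in class }1: & (0,1,0,0,u,0,0,\sigma,\sigma)\\
u\text{ in class }2: & (0,0,1,0,0,u,0,1{-}\sigma,0)\\
u\text{ in class }3: & (0,0,0,1,0,0,u,0,1{-}\sigma)\\
B: & (1,1,1,1,\nu,\nu,\nu,1,1).
\end{array}
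\end{equation*}
No carry occurs in any sum of items. A set of items therefore has size $B$ if and only if it consists of one triple and one item for each of its three elements, these three having the same status.

Each element has exactly one item of status $1$. So in any packing the triples placed with items of status $1$ form a perfect matching $M$. Conversely, every perfect matching arises in this way: give its triples the items of status $1$, and give the other triples the items of status $0$.

Let $e_i=g_t$ for the item of triple $t$, let $e_i=1$ for the items of class $1$ with status $1$, and let $e_i=0$ otherwise. Define $r$ and $c$ by \eqref{marg}. Then $G=\nu+\sum_tg_t$ and $D\leq4mG^3\beta^9$ are polynomially bounded, as $\nu\leq m$. The part $J$ containing $t$ has $e(J)=g_t+1$ if $t\in M$, and $e(J)=g_t$ otherwise. The exponential of \eqref{packvalue} is thus $W_0\,\rho(M)$, where
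\begin{equation*}
W_0=\prod_{i\geq1}r_i^{r_i}\prod_tg_t^{g_t}.
\end{equation*}
Both claims now follow from Lemma~\ref{rigid}. The two rows for $t$ are that of $t$ itself and that of the item of status $1$ of its first element.
\end{proof}

\subsection{Exponential precision from small integers}
Let $\pi_1<\pi_2<\cdots$ be the primes; by Chebyshev's bound, $\pi_j=O(j\log j)$. Put
\begin{equation}
\rho_j=\rho(\pi_j-1)=\frac{\pi_j^{\pi_j}}{(\pi_j-1)^{\pi_j-1}},\qquad \omega_j=\ln\rho_j,
\end{equation}
so that $0<\omega_j\leq1+\ln\pi_j$. For $z\in\mathbb{Z}^k$ write $R(z)=\prod_{j\leq k}\rho_j^{z_j}$ and $\omega\cdot z=\ln R(z)$.

The prime $\pi_k$ occurs in $\rho_k$ and in none of $\rho_1,\ldots,\rho_{k-1}$. Hence $z_k$ can be read off from the exponent of $\pi_k$ in $R(z)$. After dividing by $\rho_k^{z_k}$ we obtain $z_{k-1}$ in the same way, and so on. Thus $z$ can be recovered efficiently from $R(z)$. In particular, the map $z\mapsto\omega\cdot z$ is injective.

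Given $N$, let $k=N+N^4$. Divide $\{1,\ldots,k\}$ into the block $I_0=\{1,\ldots,N\}$ and consecutive blocks $I_1,\ldots,I_N$ of size $N^3$. Call a sequence $v_1,\ldots,v_N\in\{-1,0,1\}^k$ \emph{admissible} if, for every $i$:
\begin{itemize}
\item[(a)] $v_i$ vanishes outside $I_0\cup I_i$ and is not identically zero on $I_i$;
\item[(b)] $\omega\cdot v_i>\sum_{l>i}\omega\cdot v_l$.
\end{itemize}
Condition (b) implies that all $\omega\cdot v_i$ are positive, and that $\sum_ix_i\,\omega\cdot v_i$ is strictly increasing in the lexicographic order of $x\in\{0,1\}^N$. Condition (a) will allow us to read $x$ from the value of this sum.

Admissibility can be tested exactly in time polynomial in $N$. Indeed, (b) says that $R(v_i-\sum_{l>i}v_l)>1$, and this rational number has polynomial length.

\begin{lemma}\label{scales}
An admissible sequence exists for every sufficiently large $N$.
\end{lemma}
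\begin{proof}
Let $V_1$ be the set of the $2^N$ distinct subset sums of $\omega_1,\ldots,\omega_N$. Given $V_i$ with $i<N$, bisect the interval $[\min V_i,\max V_i]$. Let $V_{i+1}$ consist of the points of $V_i$ in a half that contains at least half of them. Then $|V_i|\geq2^{N-i+1}\geq2$. The diameters $\delta_i$ of the sets $V_i$ are therefore positive, and $\delta_{i+1}\leq\delta_i/2$. Downward induction on $i$ gives
\begin{equation}\label{super}
\delta_i-\sum_{l>i}\delta_l\geq\delta_N.
\end{equation}
Each $\delta_i$ equals $\omega\cdot u_i$ for some $u_i\in\{-1,0,1\}^k$ supported on $I_0$.

We next bound $\delta_N$ from below. We have $R(u_N)=a/b$ for positive integers $b<a\leq\Pi$, where $\Pi=\prod_{j\leq N}\pi_j^{\pi_j}$. Hence
\begin{equation}\label{liouville}
\delta_N=\ln(a/b)\geq1-b/a\geq1/\Pi.
\end{equation}
Note that $\log\Pi=O(N^2\log^2N)$.

For $i\geq1$, the $2^{N^3}$ subset sums of $(\omega_j)_{j\in I_i}$ lie in an interval of length $N^3(1+\ln\pi_k)$. Subtracting the two closest, we get a nonzero $u_i'\in\{-1,0,1\}^k$ supported on $I_i$ with
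\begin{equation}\label{tiny}
|\omega\cdot u_i'|\leq\frac{N^3(1+\ln\pi_k)}{2^{N^3}-1}<\frac1{N\Pi},
\end{equation}
provided $N$ is large enough. The vectors $v_i=u_i+u_i'$ satisfy (a) by construction, and (b) by \eqref{super}--\eqref{tiny}.
\end{proof}

\subsection{The proof of completeness}
We reduce from the following problem.
\problem{Maximum satisfying assignment}{A Boolean formula $F$ in variables $x_1,\ldots,x_N$.}{Task}{Find the lexicographically largest element $x^*$ of the set $\mathcal{F}$ consisting of the satisfying assignments and the all-zero assignment.}
This problem is $\FPNP$-complete, and deciding whether $x_N^*=1$ is $\PNP$-complete \cite{krentel}.

\begin{theorem}\label{main}
With the marginals written in unary, \textsc{Minimum entropy coupling} and \textsc{Minimum entropy value} are $\FPNP$-complete, and \textsc{Shared column} is $\PNP$-complete. This remains true when $Q$ is uniform.
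\end{theorem}
\begin{proof}
For an integer matrix $A$ with the given sums, the number $\prod a_{i,j}^{a_{i,j}}$ has $O(D\log D)$ bits and is computable in polynomial time. So an NP oracle can tell whether a partial matrix has an integer completion for which this number reaches a given bound. Binary search finds $W$, and an optimal matrix is then found entry by entry. Once $W$ is known, one further query decides \textsc{Shared column}. This proves the upper bounds.

For hardness, let $F$ be given. By appending variables forced to be zero, we may assume that Lemma~\ref{scales} applies to $N$. Construct a circuit whose inputs are an assignment $x\in\{0,1\}^N$, an encoding of vectors $v_1,\ldots,v_N\in\{-1,0,1\}^k$, and bits $y_{i,j},y'_{i,j}$ for $i\leq N$ and $j\leq k$. It accepts if and only if $x\in\mathcal{F}$, the sequence $(v_i)$ is admissible, and
\begin{equation}\label{bits}
y_{i,j}+y'_{i,j}=1+x_iv_{i,j}\quad\text{for all }i,j.
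\end{equation}
The circuit can be built in polynomial time. Any $x\in\mathcal{F}$ and any admissible sequence extend to an accepted input. In particular, the circuit is satisfiable by Lemma~\ref{scales}.

Apply (M) to this circuit. Put $g_t=\pi_j-1$ for $t=t(y_{i,j})$ and $t=t(y'_{i,j})$, and put $g_t=0$ for all other triples. These numbers are polynomially bounded, so Lemma~\ref{match} produces a unary instance with uniform $Q$ in polynomial time.

Let $M$ be a perfect matching and $(x,v,y,y')$ the accepted input that it encodes. By \eqref{bits} we have $\rho(M)=R(z)$, where
\begin{equation}\label{zvec}
z_j=N+\sum_ix_iv_{i,j}.
\end{equation}
Equivalently,
\begin{equation}\label{objective}
\ln\rho(M)=N\sum_j\omega_j+\sum_ix_i\,\omega\cdot v_i.
\end{equation}
Suppose that $x\neq x^*$. Keep the sequence $(v_i)$, replace $x$ by $x^*$, and choose $y,y'$ according to \eqref{bits}. The new input is accepted, so it is encoded by some perfect matching. By (b), this matching has a strictly larger value of \eqref{objective}. Therefore \emph{every} maximizing matching has $x=x^*$, whichever admissible sequence it encodes.

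By Lemma~\ref{match}, every optimal matrix reveals such a matching, and hence $x^*$. Moreover, in every optimal matrix the two rows specified by $t(x_i)$ share a column if and only if $x_i^*=1$. This proves the hardness of \textsc{Minimum entropy coupling} and, taking $x_i$ to be the last of the original variables, of \textsc{Shared column}.

Finally, suppose that only $W$ is known. Then $W/W_0=R(z)$, where $z$ is the vector \eqref{zvec} of a maximizing matching, and we recover $z$ in polynomial time. By (a), we have $z_j=N+x_i^*v_{i,j}$ for $j\in I_i$, and $v_{i,j}\neq0$ for at least one such $j$. So $x_i^*=1$ if and only if $z_j\neq N$ for some $j\in I_i$. Thus $W$ also determines $x^*$.
\end{proof}

The theorem has consequences that NP-hardness alone does not provide.

\begin{corollary}\label{queries}
Consider polynomial-time algorithms with an NP oracle and unary marginals. Unless $\mathrm{P}=\NP$, none of them computes $W$ with $O(\log D)$ queries. If one of them finds an optimal matrix with a single round of parallel queries, then every language in $\PNP$ is decidable with a single round of parallel queries.
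\end{corollary}
\begin{proof}
An algorithm of the first kind would compute every function in $\FPNP$ with logarithmically many queries, and Krentel's theorem would apply. One of the second kind would decide the $\PNP$-complete question whether $x_N^*=1$.
\end{proof}

By contrast, minimizing the R\'enyi entropy of a fixed integer order $\alpha\geq2$ amounts to maximizing the integer $\sum a_{i,j}^\alpha\leq D^\alpha$. The optimal value is found with $O(\log D)$ queries. The same number of queries gives the minimum Shannon entropy to within any fixed inverse power of $D$. Unless $\mathrm{P}=\NP$, therefore, \textsc{Minimum entropy value} has no metric reduction to either of these problems, or to the clique or chromatic number. Exponentially small differences of entropy are thus unavoidable in the proof.

The theorem also applies to the pseudometric $\underline{\Delta}(P,Q)=\min\{H(X|Y)+H(Y|X)\}$ of \cite{kss12}. From \eqref{joint} and \eqref{cond} we get
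\begin{equation}
2^{D\underline{\Delta}(P,Q)}=\frac{1}{W^2}\prod_ir_i^{r_i}\prod_jc_j^{c_j},
\end{equation}
so its exact evaluation in this form is $\FPNP$-complete as well.

\section{One alphabet bounded}\label{bounded}
From now on all numbers are written in binary. The integer $W$ may then be exponentially long, and we have to compare entropies numerically. The logarithm of an integer can be computed to $\ell$ bits in time polynomial in $\ell$ and the length of the integer \cite[Prop.~3.5]{esy}. The required precision is supplied by the following form of a theorem of Baker and W\"ustholz \cite{bw}, used for a similar purpose in \cite{esy}.
\begin{itemize}
\item[(BW)] For every $k$ there is a constant $C_k$ with the following property. Let $Z\geq3$, and let $a_1,\ldots,a_k$ and $b_1,\ldots,b_k$ be integers with $1\leq a_i\leq Z$ and $|b_i|\leq Z$. Then $\Lambda=\sum_ib_i\ln a_i$ is either zero or satisfies $|\Lambda|\geq\exp(-C_k(\ln Z)^{k+1})$.
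\end{itemize}
In particular, for fixed $k$ the sign of $\Lambda$ is computable in polynomial time.

\begin{theorem}\label{fixed}
For every fixed $m\geq2$, \textsc{Minimum entropy coupling} with $m$ columns and marginals in binary is $\FPNP$-complete, even when $Q$ is uniform.
\end{theorem}
\begin{proof}
We first prove hardness for $m=2$. Apply (M) to a circuit that accepts the set $\mathcal{F}$, and let $\beta$ be one more than the number of triples. Give the triple $t=(u_1,u_2,u_3)$ the size
\begin{equation*}
d_t=\beta^{u_1}+\beta^{\nu+u_2}+\beta^{2\nu+u_3}.
\end{equation*}
A set of triples has total size $\tau=\sum_{u=1}^{3\nu}\beta^u$ if and only if it is a perfect matching. Let $S=\sum_td_t$, so that $S\geq\tau$. Add two items of sizes $2S-\tau$ and $S+\tau$, and put $B=2S$. These two items do not fit in one part. So the packings are the partitions in which the first of them is placed with exactly the triples of a perfect matching.

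Give this first item $e=2^N$, give $t(x_i)$ the value $e=2^{N-i}$, and let $e=0$ otherwise. Then $G=2^{N+1}-1$. By Lemma~\ref{rigid}, every optimal matrix comes from a packing that maximizes
\begin{equation*}
\varphi(E)+\varphi(G-E),\qquad E=2^N+\sum_ix_i2^{N-i}.
\end{equation*}
Since $E>G/2$, this is strictly increasing in $E$, and the matrix reveals $x^*$. All numbers have polynomial length. For $m>2$, add $m-2$ items with $d=B$ and $e=0$; each fills a part by itself.

For the upper bound, call a matrix with the given sums \emph{sparse} if it has integer entries, at most $n+m-1$ of them nonzero. Every optimal matrix is sparse. Each row has a nonzero entry, so at most $m-1$ rows of a sparse matrix have more than one. These rows contain at most $2(m-1)$ nonzero entries together. Hence $\sum_i\varphi(r_i)-\Phi(A)$ is a linear form in at most $3(m-1)$ logarithms, with arguments and coefficients bounded by $D$.

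By (BW) with $k=6(m-1)$, distinct values of $\Phi$ on sparse matrices differ by at least $2^{-\ell}$, where $\ell$ is a fixed polynomial in $\log D$. Compute deterministically an integer $\theta(A)$ within $1$ of $3\cdot2^{\ell}\Phi(A)$. For sparse matrices, $\Phi(A)>\Phi(A')$ implies $\theta(A)>\theta(A')$. A sparse maximizer of $\theta$ is therefore optimal, and it is found by binary search with an NP oracle.
\end{proof}

The bound on $m$ was used only to separate the values of $\Phi$. The Lang--Waldschmidt conjecture implies that a nonzero $\Lambda$ is at least $2^{-\ell}$ in absolute value, with $\ell$ polynomial in the total length of the $a_i$ and $b_i$, for unbounded $k$. So does Baker's refinement of the $abc$ conjecture; see \cite[Sec.~3]{esy}. Under either conjecture, the same proof shows that \textsc{Minimum entropy coupling} is $\FPNP$-complete with no restriction on the input.

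\section{The decision version}\label{decision}
We turn to the second question of \cite{kss12}, which concerns the following problem.
\problem{Entropy threshold}{Rational distributions $P$ and $Q$, and a rational number $h=h_1/h_2$ with $h_2>0$.}{Question}{Is there a coupling with $H(X,Y)\leq h$?}
An optimal integer matrix is a short certificate. By \eqref{joint}, verifying it means checking that
\begin{equation}\label{check}
h_2D\ln D-h_2\Phi(A)-h_1D\ln2\leq0.
\end{equation}

Two cases are settled by (BW). If $r$ and $c$ are written in unary, then $\Phi(A)$ is the logarithm of an integer of polynomial length. So \eqref{check} involves three logarithms, and the problem is in NP. If instead $m$ is fixed and the threshold is put on $H(Y|X)$, then by \eqref{cond} and the proof of Theorem~\ref{fixed} the test involves at most $3m-2$ logarithms. That problem is in NP too. For $m\geq2$ it is NP-complete, since the case $h=0$ contains \textsc{Partition}.

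The general case leads to the problem studied in \cite{esy}.
\problem{Product of powers}{Positive integers $a_1,\ldots,a_k$ and nonzero integers $b_1,\ldots,b_k$, in binary.}{Question}{Is $\prod_ia_i^{b_i}\leq1$?}
It is solvable in polynomial time under either of the conjectures above \cite{esy}. To our knowledge, it is not known unconditionally to be in NP.

\begin{theorem}\label{threshold}
\textsc{Entropy threshold} belongs to NP if and only if \textsc{Product of powers} does.
\end{theorem}
\begin{proof}
Inequality \eqref{check} is a single instance of \textsc{Product of powers}. If that problem is in NP, a matrix together with a certificate for \eqref{check} certifies a positive instance of \textsc{Entropy threshold}.

For the converse we give a many-one reduction with $Q=(1)$, in which case the only coupling is $P$ itself. Below, ``rational'' stands for a rational number computable in polynomial time.

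For a positive integer $a$ with $\ell$ binary digits, define two distributions. The masses of $P_a^+$ are $2^j/a$, where $2^j$ runs over the terms of the binary expansion of $a$. The masses of $P_a^-$ are $a/2^\ell$ and the terms of the binary expansion of $1-a/2^\ell$. Then
\begin{align*}
H(P_a^+)&=\log a+\text{rational},\\
H(P_a^-)&=-(a/2^\ell)\log a+\text{rational}.
\end{align*}

Given an instance, let $\kappa=\prod_ia_i$, and let $\ell_i$ be the number of binary digits of $a_i$. If $b_i>0$, put $P_i=P_{a_i}^+$ and $\lambda_i=\kappa b_i$. If $b_i<0$, put $P_i=P_{a_i}^-$ and $\lambda_i=\kappa|b_i|2^{\ell_i}/a_i$. In both cases $\lambda_i$ is a positive integer, and
\begin{equation*}
\lambda_iH(P_i)=\kappa b_i\log a_i+\text{rational}.
\end{equation*}
Let $P_0$ be a point mass, and choose the least $\lambda_0\geq0$ for which $\sum_{i\geq0}\lambda_i$ is a power of two, say $2^T$.

For every $i\geq0$ and every term $2^j$ of the binary expansion of $\lambda_i$, take the masses of $P_i$ multiplied by $2^{j-T}$. Together they form a distribution $P$ of polynomial description length. Each such group contributes $2^{j-T}(H(P_i)+T-j)$ to the entropy. Therefore
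\begin{equation}
H(P)=2^{-T}\kappa\sum_{i\geq1}b_i\log a_i+h
\end{equation}
for a rational $h$. So $H(P)\leq h$ if and only if $\prod_ia_i^{b_i}\leq1$.
\end{proof}

The equivalence also holds for the threshold problem over arbitrary rational polytopes of distributions, since the minimum is again attained at a vertex of polynomial length. An unconditional answer to the second question of \cite{kss12} would therefore settle whether \textsc{Product of powers} is in NP. We leave this open.

\end{document}
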